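\documentclass{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Exact Risk and Exit-Time Exponents from Control Barrier Functions for Nonholonomic or Incrementally Stabilizable Systems with Bounded Inputs and Nondegenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic zeroing control barrier function bounds the probability of leaving a safe set by an exponential, whose rate is limited by the available input. We determine the best rate that any control can achieve. We treat input-affine systems with bounded inputs and small nondegenerate noise in a smooth bounded safe set. The system is either driftless and bracket generating, or it has a control contraction metric; in the second case, at most countably many values of the input bound are excluded. First, on horizons that tend to infinity subexponentially, the exponent of the least exit probability is the largest viscosity solution of the barrier inequality without its It\^o term. Second, the longest mean exit time obeys an Arrhenius law. Its exponent is the greatest height of a barrier that satisfies a balance condition, and nothing is assumed about the number of equilibria or cycles. Smooth state feedback attains both exponents. For fixed nondegenerate noise, arbitrary smooth drift and bracket-generating inputs, we deduce the exact exponential rates as the input bound grows.
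\end{abstract}

\section{Introduction}

A control barrier function (CBF) turns a safety requirement into a pointwise constraint on the input \cite{ames}. Stochastic versions have been developed for verification \cite{prajna} and for control \cite{clark,so}. When the noise is nondegenerate and the input is bounded, however, the state leaves every bounded set sooner or later. A designer can then ask only how small the risk can be made, and how long failure can be postponed.

Nishimura and Hoshino \cite{nh} approach these questions with a stochastic zeroing CBF (ZCBF). This is a function $h$ that vanishes on the boundary of the safe set and satisfies
\begin{align}\label{eq:nh}
\LL h \ge b H_\sigma(h), \qquad H_\sigma(h):=\tfrac12|\sigma^T\nabla h|^2,
\end{align}
outside an inner set, where $\LL$ is the closed-loop generator and $\sigma$ is the diffusion coefficient. The probability of failing before reaching the inner set is then at most $e^{-bh(x_0)}$. They observe that an input bound limits the gain $b$, and they apply the method to a noisy Brockett integrator. It is left open whether \eqref{eq:nh} captures what a bounded input can really do. Recent converse theorems such as \cite{xue} verify a given diffusion and do not identify an optimal exponent. For underactuated systems, smooth barriers can also be topologically obstructed \cite{desa}.

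The same questions have a long history in large deviation theory. For a fixed vector field with finitely many recurrent classes, Freidlin and Wentzell \cite{fw} compute the exponent of the mean exit time. For controlled diffusions, Fleming and Tsai \cite{ft} and Dupuis and Kushner \cite{dk} reduce the least exit probability on a \emph{fixed} horizon to a differential game. Dupuis and McEneaney \cite{dm} and Bou\'e and Dupuis \cite{bd} treat the criterion $\E e^{-\gamma\tau/\ep}$ with fixed $\gamma>0$, which also sees only bounded times; see \cite{cf} for path-dependent coefficients. Residence times under linear feedback are studied in \cite{mr}. The fully actuated isotropic problem with a large input bound, which is governed by the distance to the boundary, is studied in \cite{hrr}. On long horizons the limit equation is solved by every constant and is in general nonconvex, so the usual uniqueness argument fails. Moreover, the optimal feedback varies with the noise level, so \cite{fw} does not apply to it. To our knowledge, even the existence of the optimal exponents was unknown for the two classes of systems treated here.

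We prove that these exponents exist and that barrier functions give them exactly. We assume a smooth bounded safe set and small nondegenerate noise. The plant is either driftless and bracket generating, or it has a control contraction metric and its input bound avoids a countable set. The second class contains the stabilizable linear systems and the feedback linearizable systems. The contributions are the following. First, on growing subexponential horizons, the exponent of the least risk is the largest solution of \eqref{eq:nh} with the It\^o term removed (Theorem~\ref{thm:risk}). Second, we introduce \emph{balanced} barriers and prove that their greatest height is the exponent of the longest mean exit time (Theorem~\ref{thm:time}). This is an exit-time law of Freidlin--Wentzell type for optimally controlled diffusions, with no finiteness assumption on recurrent sets. Third, both exponents are attained by smooth feedback, with a smooth certificate that satisfies \eqref{eq:nh} up to a vanishing additive term (Corollary~\ref{cor:design}). Finally, for fixed noise and bracket-generating inputs, we obtain the exact rates as the input bound grows (Corollary~\ref{cor:large}).

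Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:mot} shows two difficulties by examples. Section~\ref{sec:main} states the results, which Section~\ref{sec:ex} applies to the examples. Section~\ref{sec:con} lists what remains open. The proofs are in the Appendix.

\section{Preliminary}\label{sec:pre}

\subsection{Notations}

The open ball with center $x$ and radius $r$ is $B(x,r)$. We write $s^+=\max(s,0)$, $s\wedge t=\min(s,t)$ and $L_gh=\nabla h^Tg$. The process $W_t$ is a standard Wiener process, and $\PP_x$, $\E_x$ refer to the initial state $x$. The letter $C$ denotes constants that do not depend on $\ep$, and $o(1)$ refers to $\ep\to0$.

\subsection{Target system, the related functions, and two classes of plants}

We consider
\begin{align}\label{eq:sys}
dX_t=\{f(X_t)+\ep f_o(X_t)+g(X_t)u_t\}dt+\sqrt\ep\,\sigma(X_t)dW_t,\qquad u_t\in\rho U,
\end{align}
where $X_t\in\R^n$, $0<\ep\le1$, and $\rho>0$ is the input bound. A \emph{control} is any progressively measurable process with values in $\rho U$. The following assumptions hold throughout.
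\begin{description}
\item[(A1)] The safe set $\chi$ is open, bounded and connected, with $C^\infty$ boundary. The maps $f,f_o,g,\sigma$ are $C^\infty$. The set $U\subset\R^m$ is compact and convex, with $0$ in its interior.
\item[(A2)] The matrix $\sigma\sigma^T$ is positive definite on $\bar\chi$.
\end{description}
We modify the coefficients away from $\bar\chi$, adding columns to $\sigma$ if necessary, so that they and their derivatives are bounded and $\sigma\sigma^T$ is uniformly positive definite on $\R^n$.

Let $\tau$ be the first exit time from $\chi$. The least risk and the longest mean exit time are
\begin{align}
\mathcal R_\ep(x,T):=\inf_u\PP_x[\tau\le T],\qquad \Theta_\ep(x):=\sup_u\E_x[\tau].
\end{align}

The term $f_o$ allows us to cover the setting of \cite{nh}, namely
\begin{align}\label{eq:large}
dX_t=\{f_o(X_t)+g(X_t)u_t\}dt+\sigma(X_t)dW_t,\qquad u_t\in U_MU,
\end{align}
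with fixed noise and a large input bound $U_M$. Indeed, $X_{t/U_M}$ solves \eqref{eq:sys} with $f=0$, $\rho=1$ and $\ep=1/U_M$. A fixed horizon $T$ for \eqref{eq:large} becomes the growing horizon $T/\ep$ for \eqref{eq:sys}.

Put $F(x,u):=f(x)+g(x)u$ and
\begin{align}
&\LL^u\varphi:=(F(x,u)+\ep f_o)\cdot\nabla\varphi+\tfrac\ep2\,\mathrm{tr}[\sigma\sigma^T\nabla^2\varphi],\\
&\HH_\rho(x,p):=\max_{u\in\rho U}p\cdot F(x,u)-\tfrac12|\sigma(x)^Tp|^2,\\
&\ell_\rho(x,q):=\min\{\tfrac12|w|^2 : q=F(x,u)+\sigma(x)w,\ u\in\rho U\}.
\end{align}
For a continuous path $\xi$, let $I^\rho_{s,t}(\xi):=\int_s^t\ell_\rho(\xi,\dot\xi)$, with the value $\infty$ if $\xi$ is not absolutely continuous on $[s,t]$. This is the noise energy needed to produce $\xi$ when the control cooperates.

Our results concern plants with one of two properties.
\begin{description}
\item[(N)] $f=0$, and the Lie algebra generated by the columns of $g$ has rank $n$ at every point of $\chi$.
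\item[(C)] There is a smooth, symmetric, positive definite matrix $P(x)$ near $\bar\chi$ such that, for all $x\in\bar\chi$, $u\in\rho U$ and $\zeta\ne0$,
\begin{align}\label{eq:ccm}
g^TP\zeta=0\ \Longrightarrow\ \zeta^T\Big\{(F\cdot\nabla)P+2P\frac{\partial F}{\partial x}\Big\}\zeta<0 .
\end{align}
\end{description}
Condition (C) says that $P$ is a control contraction metric \cite{ms}, and it does not depend on the coordinates. Suppose that, in some coordinates near $\bar\chi$, we have $F=A_0x+B_0(\alpha(x)+\beta(x)u)$ with $(A_0,B_0)$ stabilizable and $\beta$ of full row rank. Then (C) holds for every $\rho$, with $P$ a Lyapunov matrix of a stable matrix $A_0+B_0K_0$.

\section{Motivating Example}\label{sec:mot}

\subsection{From a scalar integrator to a nonholonomic one}

For $dX_t=u_tdt+c\,dW_t$ with $|u_t|\le U_M$ and $h(x)=x$, inequality \eqref{eq:nh} permits the gain $b=2U_M/c^2$ \cite{nh}. This is sharp, because the input $u=U_M$ gives exactly the probability $e^{-bx_0}$ of ever reaching $0$.

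Now take \eqref{eq:large} with $f_o=0$, $U$ the unit disk, and
\begin{align}\label{eq:brockett}
g_1=(1,0,x_2)^T,\quad g_2=(0,1,-x_1)^T,\quad \sigma=\mathrm{Id},\quad \chi=B(0,a).
\end{align}
The natural candidate $h=a^2-|x|^2$ has $L_gh=0$ and $\LL h=-3$ on the $x_3$-axis. It therefore certifies nothing, however large $U_M$ is. Nevertheless, we shall see that the least risk decays exponentially in $U_M$.

\subsection{The height of a barrier can overestimate the exit time}\label{subsec:wells}

Consider $dX_t=(f(X_t)+u_t)dt+\sqrt\ep\,dW_t$ on $\chi=(-1,1)$, with $f$ odd and $|u_t|\le\rho$. Put $q:=\rho-f$. The Bellman equation for the mean exit time has the explicit solution
\begin{align}
\Theta_\ep(x)=\frac2\ep\int_{|x|}^1\int_0^y\exp\Big(\frac2\ep\int_z^yq\Big)dz\,dy .
\end{align}
Hence
\begin{align}\label{eq:scalar-time}
\ep\log\max_x\Theta_\ep(x)\to\max_{0\le z\le y\le1}2\int_z^yq .
\end{align}
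On the other hand, the function
\begin{align}\label{eq:scalar-h}
h(x)=2\int_{|x|}^1q^+
\end{align}
satisfies $\HH_\rho(x,h')\ge0$ for $x\ne0$. For $\rho=1$ and $f(x)=2\sin\pi x$, its height $h(0)$ is twice the limit in \eqref{eq:scalar-time}. A quick failure from $0$ must overcome two obstacles in a row. On a long horizon the noise can overcome them one at a time, because the control cannot bring the state back. Thus the two problems need different classes of barriers.

\section{Main Claim}\label{sec:main}

\subsection{Definitions of a barrier and a balanced barrier}

For \eqref{eq:sys} with $b=1/\ep$, inequality \eqref{eq:nh} reads $\LL^uh\ge H_\sigma(h)$. Dropping the terms of order $\ep$ leads to the following notion.

\begin{definition}[Barrier]
A \emph{$\rho$-barrier} is a continuous function $h:\R^n\to[0,\infty)$ that vanishes outside $\chi$ and satisfies $\HH_\rho(x,\nabla h)\ge0$ in the viscosity sense. That is, $\HH_\rho(x,\nabla\varphi(x))\ge0$ whenever $\varphi$ is $C^1$ and $h-\varphi$ has a local maximum at $x$.
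\end{definition}

By (A2), there is $K$ such that $\HH_\rho(x,p)\ge-1$ implies $|p|\le K$. Hence all $\rho$-barriers are $K$-Lipschitz, and their supremum $h_\rho$ is again a $\rho$-barrier; see (T1) in the Appendix.

\begin{definition}[Balanced barrier]
Let $h$ be a $\rho$-barrier and $c>0$. A \emph{$c$-move} is a path $\xi:[0,1]\to\R^n$ such that
\begin{align}\label{eq:move}
h(\xi(t))>c+I^\rho_{t,1}(\xi)\qquad\text{for all }t\in[0,1].
\end{align}
The barrier is \emph{balanced} if, for every $c>0$ and all $x,y$ in the same connected component of $\{h>c\}$, finitely many consecutive $c$-moves lead from $x$ to $y$. We put
\begin{align}
\Lambda_\rho:=\sup\{\max h : h\text{ is a balanced $\rho$-barrier}\}.
\end{align}
\end{definition}

The barrier inequality treats the noise as an adversary. Condition \eqref{eq:move} treats it as a helper: along a $c$-move, the favorable noise that is still needed is more likely than a fall to the level $c$.

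Both $h_\rho$ and $\Lambda_\rho$ are nondecreasing in $\rho$. We denote their left limits by $h_{\rho-}$ and $\Lambda_{\rho-}$, and call $\rho$ \emph{regular} if $h_{\rho-}=h_\rho$ and $\Lambda_{\rho-}=\Lambda_\rho$. Since $\int h_\rho$ and $\Lambda_\rho$ are monotone, all but countably many $\rho$ are regular.

Under (N), any two points of a connected open subset of $\chi$ are joined inside it by a path of zero energy, by the Chow--Rashevskii theorem. Hence every barrier is balanced. Also $\HH_\rho(x,\rho p)=\rho^2\HH_1(x,p)$. Therefore, under (N), every $\rho$ is regular and
\begin{align}\label{eq:Nformula}
h_\rho=\rho h_1,\qquad \Lambda_\rho=\rho\max h_1 .
\end{align}

\subsection{The exponents of the risk and of the exit time}

The largest barrier determines the least risk:

\begin{theorem}\label{thm:risk}
Assume (A1), (A2), and either (N) or (C). Let $T_\ep\to\infty$ and $\ep\log T_\ep\to0$. Then, uniformly in $x\in\chi$,
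\begin{align}\label{eq:risk}
h_{\rho-}(x)-o(1)\le-\ep\log\mathcal R_\ep(x,T_\ep)\le h_\rho(x)+o(1).
\end{align}
In particular, $-\ep\log\mathcal R_\ep(\cdot,T_\ep)\to h_\rho$ uniformly if $\rho$ is regular.
\end{theorem}

The balanced barriers determine the longest mean exit time:

\begin{theorem}\label{thm:time}
Assume (A1), (A2), and either (N) or (C). Then
\begin{align}\label{eq:time}
\Lambda_{\rho-}-o(1)\le\ep\log\sup_{x\in\chi}\Theta_\ep(x)\le\Lambda_\rho+o(1).
\end{align}
In particular, $\ep\log\sup_x\Theta_\ep(x)\to\Lambda_\rho$ if $\rho$ is regular.
\end{theorem}

\begin{remark}
The upper bounds in \eqref{eq:risk} and \eqref{eq:time} need neither (N) nor (C). The reason for \eqref{eq:time} is that, for \emph{any} family of controls, the exponential order of the expected time spent near each point is a balanced barrier (Lemma~\ref{lem:occ}). Balance is a controlled, continuous analogue of the cycle structure in \cite{fw} and of max-balanced graphs \cite{ss}.
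\end{remark}

\begin{remark}
The difficulty in the lower bounds is that a Lipschitz barrier may have a continuum of critical values. Small errors at these levels could add up over a long horizon. A similar failure of Sard's theorem matters in weak KAM theory \cite{ffr}. Under (N), we show that the relevant critical points are local minima of a limit of value functions, and then exclude them. Under (C), we use the spare input to shadow a finite decision process. Comparing two input ranges and discarding countably many of them is a device from the theory of control sets \cite{ck}.
\end{remark}

\subsection{Safety-critical control design}

The controls in the definitions of $\mathcal R_\ep$ and $\Theta_\ep$ may use the whole past. A smooth feedback does equally well on the exponential scale.

\begin{corollary}\label{cor:design}
Assume (A1), (A2), and either (N) or (C), and let $\rho$ be regular. For each $\ep$ and $T\ge1$ there are smooth maps $h_{\ep,T}:\bar\chi\to\R$ and $\phi:\bar\chi\to\rho U$, with $h_{\ep,T}>0$ in $\chi$ and $h_{\ep,T}=0$ on $\partial\chi$, such that $u=\phi(x)$ satisfies
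\begin{align}\label{eq:cert}
\LL^uh_{\ep,T}\ge H_\sigma(h_{\ep,T})-\ep/T\qquad\text{in }\chi.
\end{align}
Every control that satisfies \eqref{eq:cert} along its trajectory has
\begin{align}\label{eq:certbound}
\PP_x[\tau\le T]\le\exp\{1-h_{\ep,T}(x)/\ep\}.
\end{align}
Moreover:
\begin{description}
\item[(i)] If $T_\ep$ is as in Theorem~\ref{thm:risk}, then $h_{\ep,T_\ep}\to h_\rho$ uniformly.
\item[(ii)] If $0<a<\Lambda_\rho$ and $T=e^{a/\ep}$, then there is $x^*\in\chi$ such that every such control has $\E_{x^*}[\tau]\ge T/2$ for small $\ep$.
\end{description}
\end{corollary}

Thus any safety filter that enforces \eqref{eq:cert} is optimal on the exponential scale, whatever its nominal input is. By the maximum principle, \eqref{eq:cert} cannot hold in all of $\chi$ without its last term. That term replaces the inner set which is exempted in \cite{nh}.

For the setting of \cite{nh}, we obtain the following.

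\begin{corollary}\label{cor:large}
Consider \eqref{eq:large} under (A1) and (A2), with the columns of $g$ bracket generating in $\chi$. Let $h^*$ be the largest continuous function on $\bar\chi$ that vanishes on $\partial\chi$ and satisfies
\begin{align}\label{eq:eikonal}
\max_{u\in U}L_gh\,u\ge H_\sigma(h)
\end{align}
in the viscosity sense in $\chi$. Then $h^*>0$ in $\chi$. For every drift $f_o$, every $x\in\chi$ and every $T>0$,
\begin{align}
&\lim_{U_M\to\infty}\frac1{U_M}\log\inf_u\PP_x[\tau\le T]=-h^*(x),\\
&\lim_{U_M\to\infty}\frac1{U_M}\log\sup_u\E_x[\tau]=\max h^* .
\end{align}
\end{corollary}

\section{Examples}\label{sec:ex}

\subsection{The scalar system revisited}

The system of Subsection~\ref{subsec:wells} satisfies (C) vacuously. The function \eqref{eq:scalar-h} is a $\rho$-barrier, because its superdifferential at $0$ is $[-2\rho,2\rho]$ and $\HH_\rho(0,p)=\rho|p|-p^2/2$. Conversely, every $\rho$-barrier satisfies $-h'\le2q^+$ almost everywhere on $(0,1)$, and symmetrically on $(-1,0)$. So $h_\rho$ is given by \eqref{eq:scalar-h}.

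The limit in \eqref{eq:scalar-time} is continuous in $\rho$. Applying \eqref{eq:time} at $\rho$ and at slightly larger bounds shows that this limit equals $\Lambda_\rho$. For $\rho=1$ and $f=2\sin\pi x$ we get
\begin{align}
\Lambda_1=\frac13-\frac{4-2\sqrt3}\pi=\frac12\max h_1 .
\end{align}
Hence the balance condition cannot be removed from Theorem~\ref{thm:time}.

\subsection{The Brockett integrator in a ball}

If $g=\sigma=\mathrm{Id}$ and $U$ is the unit ball, then \eqref{eq:eikonal} reads $|\nabla h|\le2$. A ball of radius $a$ then has $\max h^*=2a$. For the Brockett integrator \eqref{eq:brockett}, we claim that
\begin{align}\label{eq:area}
\max h^*\le\frac\pi2a^2,\qquad \lim_{a\to0}\frac{\max h^*}{a^2}=\frac\pi2 .
\end{align}

Put $s=(x_1^2+x_2^2)^{1/2}$ and $D(z)=\max_{x_1,x_2}h^*(x_1,x_2,z)$. At a point where $D$ is positive and differentiable, we test \eqref{eq:eikonal} with a function of $x_3$ alone. This gives $s|D'|\ge(D')^2/2$ with $s\le\sqrt{a^2-z^2}$. Thus $2\max D\le\int_{-a}^a2\sqrt{a^2-z^2}\,dz=\pi a^2$.

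For the lower bound, fix $\theta\in(0,1)$ and put $r(z)=\sqrt{1-z^2}$. Choose smooth functions $G,\beta\ge0$, compactly supported in $(-1,1)$ and $(\theta,1)$ respectively, with $|G'|\le2\theta^2r$, $\max G\ge\theta^3\pi/2$ and $\max\beta=1$. Let $\psi(s,z)=G(z)\beta(s/r(z))$. For $h=a^2\psi(s/a,x_3/a)$, inequality \eqref{eq:eikonal} becomes, in the scaled variables,
\begin{align}
\sqrt{\psi_s^2/a^2+s^2\psi_z^2}\ge\tfrac12(\psi_s^2+\psi_z^2).
\end{align}
Since $\psi_z=G'\beta-(sr'/r)\psi_s$, we have $|\psi_z|\le2\theta s+C|\psi_s|$. The right side is therefore at most $\theta s|\psi_z|+C|\psi_s|$, with $C$ independent of $a$. The left side is at least $\theta s|\psi_z|+\sqrt{1-\theta^2}\,|\psi_s|/a$. So $h$ is a barrier for small $a$, and letting $\theta\to1$ proves \eqref{eq:area}.

\section{Concluding Remarks}\label{sec:con}

For nondegenerate noise and plants of class (N) or (C), the first-order part of the stochastic ZCBF inequality gives the optimal risk exponent at every regular input bound. With the balance condition, it also gives the optimal exit-time exponent. Three questions remain open. At the exceptional input bounds in class (C), we have only the two-sided estimates \eqref{eq:risk} and \eqref{eq:time}. Degenerate noise, including the rank-one noise of the example in \cite{nh}, is not covered. Finally, we do not determine the subexponential prefactors.

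\appendix

\section{Appendix: Proofs}

\subsection{Standard tools}

We often use the identity
\begin{align}\label{eq:id}
\LL^ue^{-\varphi/\ep}=-\ep^{-1}e^{-\varphi/\ep}\{\LL^u\varphi-H_\sigma(\varphi)\}.
\end{align}
For fixed smooth $\varphi$, the maximum of the braces over $u\in\rho U$ is $\HH_\rho(x,\nabla\varphi)+O(\ep)$.

\begin{description}
\item[(T1)] \emph{Viscosity inequalities} \cite{bcd}. Smooth test functions and strict maxima suffice. A bounded upper semicontinuous viscosity solution of $|\nabla h|\le K$ on $\R^n$ is $K$-Lipschitz. The inequality $\HH_\rho\ge-\gamma$ passes to uniform limits, also when $\gamma$ converges, and to suprema of uniformly Lipschitz families. Since $\HH_\rho(x,\theta p)\ge\theta\HH_\rho(x,p)$ for $\theta\in[0,1]$, the inequality $\HH_\rho\ge0$ also passes from $h$ to $\Phi\circ h$ for smooth $\Phi$ with $0\le\Phi'\le1$.

\item[(T2)] \emph{Open-loop deviations.} Let $\dot\xi=F(\xi,u)$ on $[0,t]$ for a deterministic control $u$, and let $X$ use the same control. Gronwall's lemma and the exponential martingale inequality give
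\begin{align}
&Z:=\sup_{s\le t}|X_s-\xi(s)|\le e^{Ct}\big(|X_0-\xi(0)|+C\ep t+\sqrt\ep\,\mathcal N\big),\\
&\PP[\mathcal N\ge z]\le2n\,e^{-z^2/(Ct)},
\end{align}
where $\mathcal N=\sup_{s\le t}|\int_0^s\sigma(X)\,dW|$ and $C$ does not depend on $t$ or $u$.

\item[(T3)] \emph{Tube probabilities} \cite{fw,dk}. Let $\xi$ be continuous and $A<I^\rho_{s,t}(\xi)$. For small $\beta>0$ and small $\ep$, every control satisfies
\begin{align}\label{eq:tube}
\PP\big[\,|X-\xi|\le\beta\text{ on }[s,t]\ \big|\ \mathcal F_s\big]\le e^{-A/\ep}.
\end{align}
Indeed, the convex conjugate of $\ell_\rho(x,\cdot)$ is $\ell^*_\rho(x,p)=\max_up\cdot F+\frac12|\sigma^Tp|^2$. For a step function $p(\cdot)$, the exponential of $\ep^{-1}\int\{p\cdot dX-(\ell_\rho^*(X,p)+\ep p\cdot f_o)dt\}$ is a supermartingale. The supremum of $\int p\cdot d\xi-\int\ell_\rho^*(\xi,p)dt$ over such $p$ is $I^\rho_{s,t}(\xi)$, which gives \eqref{eq:tube}.

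Conversely, let $I^\rho_{0,1}(\xi)<\infty$ and $X_0=\xi(0)$, and use a deterministic control that attains the minimum in $\ell_\rho(\xi,\dot\xi)$. By Girsanov's theorem, each tube around $\xi$ has probability at least $\exp\{-(I^\rho_{0,1}(\xi)+o(1))/\ep\}$.

\item[(T4)] \emph{The Chow--Rashevskii theorem} \cite{mont}. Under (N), two points of a connected open subset of $\chi$ are joined inside it by a trajectory of $\dot\xi=g(\xi)u$, $u\in\rho U$. For $t>0$ and $x\in\chi$, the points that can be steered to $x$ in time $t$ form a neighborhood of $x$.

\item[(T5)] \emph{The Bellman equation} \cite{gt}. Let $\lambda>0$ and let $S:\R^m\to\R$ be globally Lipschitz. The problem
\begin{align}\label{eq:semilinear}
\LL^0v-S(-g^T\nabla v)=\lambda v\ \text{ in }\chi,\qquad v=1\ \text{ on }\partial\chi,
\end{align}
has a unique solution in $C^2(\bar\chi)$. It is smooth if $S$ is smooth.
\end{description}

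From now on, $T\ge1$, $\lambda=1/T$, and $v=v_{\ep,T}$ solves \eqref{eq:semilinear} with $S$ the support function of $\rho U$. Thus $\min_u\LL^uv=\lambda v$, and $0<v\le1$ by the maximum principle. For every control, $e^{-\lambda(t\wedge\tau)}v(X_{t\wedge\tau})$ is a submartingale. In particular,
\begin{align}\label{eq:vle}
v(x)\le\E_x[e^{-\lambda\tau}].
\end{align}

\begin{lemma}\label{lem:smooth}
There are smooth maps $\hat v$ and $\phi:\bar\chi\to\rho U$ such that $0<\hat v\le2v$, $\hat v=1$ on $\partial\chi$, $\hat v<1$ in $\chi$, and $\LL^{\phi}\hat v\le\lambda\hat v$. Every control that satisfies $\LL^u\hat v\le\lambda\hat v$ has
\begin{align}\label{eq:Rv}
\PP_x[\tau\le T]\le e\,\hat v(x)\le2e\,v(x).
\end{align}
\end{lemma}

\begin{proof}
Mollify the support function $S$ and subtract the value at $0$. This gives a smooth convex $S_\delta$ with $S_\delta(0)=0$, $|S_\delta-S|\le\delta$ and $\nabla S_\delta\in\rho U$. Let $\hat v$ solve \eqref{eq:semilinear} with $S_\delta$. The maximum principle gives $\hat v<1$ in $\chi$ and $|\hat v-v|\le\delta/\lambda$. So $0<\hat v\le2v$ for small $\delta$. Put $\phi=\nabla S_\delta(-g^T\nabla\hat v)$. Convexity gives $q\cdot\nabla S_\delta(q)\ge S_\delta(q)$, and hence $\LL^\phi\hat v\le\lambda\hat v$. Under any control with this property, $e^{-\lambda t}\hat v(X_t)$ is a supermartingale up to $\tau$, which gives \eqref{eq:Rv}.
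\end{proof}

\subsection{Proof of the upper bounds in Theorems~\ref{thm:risk} and \ref{thm:time}}

\begin{lemma}\label{lem:occ}
Fix $\gamma\in[0,1]$. Along a sequence $\ep\to0$, choose arbitrary initial states in $\chi$ and arbitrary controls. Define
\begin{align}
&\mu_\ep(S):=\frac1{\E[e^{-\gamma\tau/\ep}]}\,\E\Big[\int_0^\tau e^{-\gamma t/\ep}\one_S(X_t)\,dt\Big],\\
&h(x):=\lim_{r\to0}\limsup_{\ep\to0}\ep\log\{1+\mu_\ep(B(x,r))\}.
\end{align}
Then $h$ is $K$-Lipschitz, vanishes outside $\chi$, and satisfies $\HH_\rho(x,\nabla h)\ge-\gamma$ in the viscosity sense. If $\gamma=0$, then $h$ is a balanced $\rho$-barrier and $\max h\ge\limsup\ep\log\E[\tau]$.
\end{lemma}

\begin{proof}
\emph{Step 1: the barrier inequality.} By (A2), $\E[\tau]<\infty$. For smooth $\psi\ge0$, Dynkin's formula gives
\begin{align}\label{eq:dynkin}
\int\min_u\big(\LL^u\psi-\tfrac\gamma\ep\psi\big)\,d\mu_\ep\le\max_{\bar\chi}\psi .
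\end{align}
For $\psi=e^{K_1x_1/\ep}$ with $K_1$ large, the integrand is at least $\psi$. Hence $\mu_\ep(\chi)\le e^{C/\ep}$. The function $h$ is therefore bounded. It is upper semicontinuous and nonnegative, and it vanishes outside $\bar\chi$. For compact $Q$ and continuous $\varphi$, a finite cover by small balls gives
\begin{align}\label{eq:varadhan}
\limsup\ep\log\int_Qe^{-\varphi/\ep}d\mu_\ep\le\max_Q(h-\varphi).
\end{align}
In particular, $\max h\ge\limsup\ep\log\mu_\ep(\chi)$.

Let $h-\varphi$ have a strict local maximum, equal to $0$, at $x_0\in\R^n$. If $h(x_0)=0$, then $\nabla\varphi(x_0)=0$ and there is nothing to prove. Otherwise, suppose that $\HH_\rho(x_0,\nabla\varphi(x_0))<-\gamma$. Choose $r,c_1>0$ such that, on $\bar B(x_0,2r)$, the maximum is strict, $\varphi\ge c_1$, and $\HH_\rho(x,\nabla\varphi)\le-\gamma-2c_1$. Let $\psi$ be $e^{-\varphi/\ep}$ times a cutoff function that equals $1$ on $B(x_0,r)$ and is supported in $B(x_0,2r)$. By \eqref{eq:id} and \eqref{eq:dynkin},
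\begin{align}
c_1\int_{B(x_0,r)}e^{-\varphi/\ep}d\mu_\ep\le C\int_{r\le|x-x_0|\le2r}e^{-\varphi/\ep}d\mu_\ep+e^{-c_1/\ep}.
\end{align}
The right side is exponentially small by \eqref{eq:varadhan}. The upper exponential rate of the left side is at least $h(x_0)-\varphi(x_0)=0$, because $h(x_0)>0$. This contradiction proves the viscosity inequality on $\R^n$. By (T1), $h$ is $K$-Lipschitz, so it also vanishes on $\partial\chi$.

\emph{Step 2: frequent paths are moves.} Let $\gamma=0$. Define a measure on $C([0,1];\R^n)$, and its local exponent, by
\begin{align}
&\Pi_\ep(\Gamma):=\E\Big[\int_0^\tau\one_\Gamma\big((X_{t+s})_{0\le s\le1}\big)dt\Big],\\
&J(\xi):=\lim_{r\to0}\limsup_{\ep\to0}\ep\log\Pi_\ep(B(\xi,r)).
\end{align}
Shifting the time integral gives, for Borel sets $S\subset\R^n$ and $s\in[0,1]$,
\begin{align}\label{eq:stationary}
|\Pi_\ep\{\xi:\xi(s)\in S\}-\mu_\ep(S)|\le1 .
\end{align}
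The drift and $\sigma$ are bounded. So, given $\mathcal F_t$, the $\frac14$-H\"older seminorm of $X$ on $[t,t+1]$ exceeds a large number $L$ with probability at most $Ce^{-L^2/(C\ep)}$. Since $\Pi_\ep$ has mass at most $e^{C/\ep}$, there is a compact set of paths whose complement has $\Pi_\ep$-measure at most $1$ for small $\ep$. Consequently, for $c>0$, the set $\{J\ge c\}$ is compact, and it meets every closed $\Gamma$ with $\limsup\ep\log\Pi_\ep(\Gamma)\ge c$. Applying this to $\Gamma=\{|\xi(s)-x|\le r\}$, and letting $r\to0$, we obtain from \eqref{eq:stationary}:
\begin{description}
\item[(a)] If $h(x)>0$ and $s\in\{0,1\}$, some path has $\xi(s)=x$ and $J(\xi)\ge h(x)$.
\end{description}
Next, condition on $\mathcal F_{t+s}$ in the definition of $\Pi_\ep(B(\xi,r))$, and use \eqref{eq:tube} and \eqref{eq:stationary}. This gives $J(\xi)\le h(\xi(s))-I^\rho_{s,1}(\xi)$ for every $s$. Hence:
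\begin{description}
\item[(b)] Every path with $J(\xi)>c>0$ is a $c$-move.
\end{description}
Finally, $\ell_\rho$ is continuous and grows quadratically, by (A2). Adding a small affine function of $t$ to a path therefore preserves \eqref{eq:move}. Hence:
\begin{description}
\item[(c)] The pairs $(\xi(0),\xi(1))$ of $c$-moves form an open set.
\end{description}

\emph{Step 3: balance.} Let $c>0$, let $O$ be a component of $\{h>c\}$, and let $x\in O$. Let $S$ be the set of points reached from $x$ by one or more $c$-moves. Then $S\subset O$. It is open by (c), and nonempty by (a) and (b). By (c), a $c$-move that starts in $\bar S$ ends in $S$.

Suppose that $S\ne O$. Then there are $y_j\in S$ with $y_j\to y\in O\setminus S$. Fix $c'\in(c,h(y))$. By (a), for large $j$ there are paths with $\xi_j(1)=y_j$ and $J(\xi_j)\ge c'$. A subsequence converges to a path $\xi$ with $J(\xi)\ge c'$. By (b), $\xi$ is a $c$-move. It ends at $y\notin S$, so $\xi(0)\notin\bar S$. Thus some $\xi_j$ lies in the open set $\{\xi(0)\notin\bar S,\ \xi(1)\in S\}$, and
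\begin{align}
\limsup\ep\log\Pi_\ep\{\xi(0)\notin S,\ \xi(1)\in S\}\ge c' .
\end{align}
By \eqref{eq:stationary}, this flow into $S$ differs from the flow $\Pi_\ep\{\xi(0)\in S,\ \xi(1)\notin S\}$ by at most $1$. Hence the closed set $\{\xi(0)\in\bar S,\ \xi(1)\notin S\}$ meets $\{J\ge c'\}$. By (b) it contains a $c$-move, which is impossible. So $S=O$.
\end{proof}

The case $\gamma=0$, with nearly optimal initial states and controls, gives the upper bound in \eqref{eq:time}.

Suppose that the upper bound in \eqref{eq:risk} fails. Then, along a sequence, there are points $x_\ep\to x\in\bar\chi$, a number $a>h_\rho(x)$, and controls with $\PP_{x_\ep}[\tau\le T_\ep]\le e^{-a/\ep}$. Fix $\gamma\in(0,1]$. Since $T_\ep\to\infty$, we have $\E[e^{-\gamma\tau/\ep}]\le2e^{-a/\ep}$ for small $\ep$. With probability tending to one, $X$ stays in $B(x,r)\cap\chi$ during $[0,\ep]$. Hence $\mu_\ep(B(x,r))\ge\ep e^{a/\ep}/C$, and the function of Lemma~\ref{lem:occ} is at least $a$ at $x$. As $\gamma\to0$, a subsequence of these $K$-Lipschitz functions converges to a $\rho$-barrier, by (T1). So $h_\rho(x)\ge a$, a contradiction.

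\subsection{Proof of the lower bounds and of the corollaries}

The remaining claims follow from one estimate, which is proved in the next two subsections.

\begin{proposition}\label{prop:key}
Assume (N) or (C). Let $h$ be a $\rho_0$-barrier with $\rho_0<\rho$, and let $\eta>0$. There are $\nu\ge1$ and $\ep_0>0$ such that
\begin{align}\label{eq:key}
v_{\ep,T}(x)\le T^\nu e^{-(h(x)-\eta)/\ep}\qquad\text{for all }x\in\chi,\ T\ge1,\ \ep<\ep_0 .
\end{align}
If $h$ is balanced, one can take $\nu=1$.
\end{proposition}

Take $h=h_{\rho_0}$ and $T=T_\ep$, and use \eqref{eq:Rv}. Since $h_{\rho_0}\to h_{\rho-}$ uniformly as $\rho_0\uparrow\rho$, this proves the lower bound in \eqref{eq:risk}.

If $\Lambda_{\rho-}=0$, the lower bound in \eqref{eq:time} holds because $\Theta_\ep(x)$ stays bounded below for fixed $x$. Otherwise, let $0<a<\Lambda_{\rho-}$. Choose a balanced $\rho_0$-barrier, with $\rho_0<\rho$, and a point $x^*$ with $h(x^*)>a$. For $T=e^{a/\ep}$, \eqref{eq:key} shows that $v\to0$ uniformly near $x^*$. By \eqref{eq:Rv}, the controls of Lemma~\ref{lem:smooth} have $\E_{x^*}[\tau]\ge T/2$ for small $\ep$. This completes the proofs of Theorems~\ref{thm:risk} and \ref{thm:time}.

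For Corollary~\ref{cor:design}, put $h_{\ep,T}=-\ep\log\hat v$. By \eqref{eq:id}, inequality \eqref{eq:cert} is equivalent to $\LL^u\hat v\le\lambda\hat v$. So \eqref{eq:certbound} is \eqref{eq:Rv}. In (i), the lower bound follows from \eqref{eq:key} and $\hat v\le2v$. The upper bound follows from \eqref{eq:certbound} and \eqref{eq:risk}. Part (ii) was proved in the previous paragraph.

For Corollary~\ref{cor:large}, change time as in Section~\ref{sec:pre}. Then $h^*=h_1$, and the first limit is Theorem~\ref{thm:risk} with $T_\ep=T/\ep$. Theorem~\ref{thm:time} and \eqref{eq:Nformula} give the second limit for the best initial state. Any $x\in\chi$ can be steered inside $\chi$ to the point $x^*$ above, by (T4). So (T2) and the submartingale property give $v(x)\to0$ for the horizon $e^{a/\ep}$, and the second limit holds at every $x$.

It remains to show that $h^*(x)>0$. By (T4), there are $t,\beta>0$ such that every point of $\bar B(x,\beta)$ is steered to $x$ in time $t$, along a path whose closed $\beta$-tube lies in $\chi$. By (T2), the number $a_\ep=\max_{\bar B(x,\beta)}v$ satisfies $a_\ep\le e^{-\lambda t}a_\ep+e^{-\kappa/\ep}$ for some $\kappa>0$ and small $\ep$. Thus $a_\ep\le C\lambda^{-1}e^{-\kappa/\ep}$. By \eqref{eq:Rv} and \eqref{eq:risk}, $h^*(x)\ge\kappa$.

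\subsection{Proof of Proposition~\ref{prop:key} under (N)}

We prove \eqref{eq:key} with $\nu=1$. It is trivial where $h\le\eta$. Put $r=\eta/(4K)$ and fix $x^*$ with $h(x^*)\ge\eta$. By compactness, it suffices to prove \eqref{eq:key} on $B(x^*,r)$, for small $\ep$ along an arbitrary sequence $(\ep,T_\ep)$ with $\ep\to0$ and $T_\ep\ge1$.

\emph{Step 1: a barrier with connected superlevel sets.} For $c\ge0$, let $O_c$ be the component of $\{h>c\}$ that contains $x^*$, or the empty set if there is none. Put $\tilde h:=\int_0^\infty\one_{O_c}dc$. We claim that $\tilde h$ is a $\rho$-barrier.

For small $\delta>0$, choose smooth functions $\Phi_j$ with $0\le\Phi_j'\le1$. Let $\Phi_j=0$ near $(-\infty,j\delta]$, and $\Phi_j=\delta(1-\delta)$ near $[(j+1)\delta,\infty)$. Since $h=j\delta$ on $\partial O_{j\delta}$, the sum $\sum_{j\ge0}\one_{O_{j\delta}}\Phi_j(h)$ is locally either a constant or a constant plus one $\Phi_j(h)$. It is thus a barrier. It converges uniformly to $\tilde h$ as $\delta\to0$, and the claim follows from (T1).

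For $0<a\le h(x^*)$, the set $\{\tilde h\ge a\}=\bigcap_{c<a}\bar O_c$ is a decreasing intersection of compact connected sets. So it is connected, and it contains $x^*$. Also $\tilde h\ge h(x^*)-2Kr$ on $\bar B(x^*,2r)$.

\emph{Step 2: the limit function.} Fix $R>\max h$. Put $\omega=e^{-R/\ep}$, $a_\ep=\max_{\bar B(x^*,r)}v$, and
\begin{align}
w:=\Psi(v-a_\ep),\qquad \Psi(s):=\omega+\tfrac12\big(s+\sqrt{s^2+4\omega^2}\big).
\end{align}
The function $\Psi$ is convex and increasing, and $s^++\omega\le\Psi(s)\le s^++2\omega$. So $\omega\le w\le3$ and $\LL^uw\ge0$ for all $u\in\rho U$. Thus $w(X_{t\wedge\tau})$ is a submartingale for every control. Define the lower relaxed limit (see \cite{bcd})
\begin{align}
k(x):=\liminf_{\ep\to0,\ y\to x}\{-\ep\log w(y)\}\in[0,R],\qquad x\in\bar\chi .
\end{align}
It is lower semicontinuous. If $k\ge\psi$ on a compact set and $\psi$ is continuous, then $w\le e^{-(\psi-o(1))/\ep}$ uniformly on that set. By \eqref{eq:id} and the usual stability argument,
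\begin{align}\label{eq:super}
\HH_\rho(y,\nabla\varphi(y))\le0\quad\text{whenever $k-\varphi$ has a local minimum at }y\in\chi .
\end{align}
We shall prove $k\ge\tilde h$. Suppose instead that $M:=\max_{\bar\chi}(\theta\tilde h-k)>0$ for some $\theta\in(0,1)$. Let $\mathcal M\subset\chi$ be the set of maximizers.

\emph{Step 3: points of $\mathcal M$ are critical.} For large $A$, let $(x,y)\in\R^n\times\bar\chi$ maximize $\theta\tilde h(x)-k(y)-A|x-y|^2$. Then $\tilde h(x)\ge M$ and $|x-y|^2\le R/A$, so $y\in\chi$. With $p=2A(x-y)$, we have $\theta\HH_\rho(x,p/\theta)\ge0$ by Step~1 and $\HH_\rho(y,p)\le0$ by \eqref{eq:super}. Subtracting,
\begin{align}
\frac{1-\theta}{2\theta}|\sigma(x)^Tp|^2\le C|x-y|(|p|+|p|^2)\le C\Big(\frac1{2A}+\sqrt{\frac RA}\Big)|p|^2 .
\end{align}
By (A2), this forces $p=0$ once $A$ is large. Fix such an $A$. The maximum is then attained on the diagonal and equals $M$. Hence
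\begin{align}\label{eq:parab}
k(y)\ge k(x_1)-A|y-x_1|^2\qquad\text{for all }x_1\in\mathcal M,\ y\in\bar\chi .
\end{align}

\emph{Step 4: points of $\mathcal M$ are local minima of $k$.} Let $x_1\in\mathcal M$. Suppose that a deterministic control steers $x$ to $x_1$ in a small time $t$, and apply this control from points $x_\ep\to x$. With $Z$ as in (T2), the submartingale property and \eqref{eq:parab} give
\begin{align}
w(x_\ep)\le3\,\PP[\tau\le t]+e^{-(k(x_1)-o(1))/\ep}\,\E[e^{AZ^2/\ep}].
\end{align}
The deterministic path stays within $Ct$ of $x_1$. So, by (T2), the first term is at most $e^{-R/\ep}$ if $t$ is small. Also $\E[e^{AZ^2/\ep}]\le e^{o(1)/\ep}\,\E[\exp(2Ae^{2Ct}\mathcal N^2)]$, and the last expectation is bounded if $t$ is small. The choice of $t$ does not depend on $x$. Therefore $k(x)\ge k(x_1)$. By (T4), such points $x$ fill a neighborhood of $x_1$.

\emph{Step 5: the contradiction.} Fix $x_0\in\mathcal M$. Put $c=k(x_0)<R$ and $\Gamma=\{\tilde h\ge\tilde h(x_0)\}$. For $y\in\Gamma$ we have $k(y)\ge\theta\tilde h(y)-M\ge c$. If $k(y)>c$, then $k\ge c$ near $y$ by semicontinuity. If $k(y)=c$, then $y\in\mathcal M$, and $k\ge c$ near $y$ by Step~4. So the connected set $\Gamma$ lies in the interior of $\{k\ge c\}$.

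By (T4), some trajectory from $x_0$ to $x^*$ has a closed tube of radius $\beta<r$ inside this interior. Apply its control from points $x_\ep\to x_0$, and stop when the deviation reaches $\beta$. By (T2), this happens with probability at most $e^{-\kappa/\ep}$ for some $\kappa>0$. Otherwise the state ends in $B(x^*,r)$, where $w\le2\omega$. Thus
\begin{align}
w(x_\ep)\le2e^{-R/\ep}+e^{-\kappa/\ep}e^{-(c-o(1))/\ep}.
\end{align}
So $k(x_0)\ge\min(R,c+\kappa)>c$, a contradiction. Hence $k\ge\tilde h$.

\emph{Step 6: conclusion.} Start at a point of $\bar B(x^*,r)$ where $v=a_\ep$, and use $u=0$. Let $\vartheta$ be the smaller of $1$ and the exit time from $B(x^*,2r)$. Since $f=0$, we have $\PP[\vartheta=1]\ge1/2$ for small $\ep$. So $\E[e^{-\lambda\vartheta}]\le1-\lambda/4$. Using $v\le a_\ep+w$, we get
\begin{align}
a_\ep\le\E[e^{-\lambda\vartheta}v(X_\vartheta)]\le(1-\lambda/4)a_\ep+\max_{\bar B(x^*,2r)}w .
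\end{align}
Thus $a_\ep\le4T\exp\{-(h(x^*)-2Kr-o(1))/\ep\}$. Since $h\le h(x^*)+Kr$ on $B(x^*,r)$ and $4Kr=\eta$, this proves \eqref{eq:key} there. \qed

\subsection{Proof of Proposition~\ref{prop:key} under (C)}

The function $(h-\eta/2)^+$ is a $\rho_0$-barrier, and it is balanced if $h$ is. So we may assume that the support of $h$ has positive distance from $\partial\chi$, and prove \eqref{eq:key} with $\eta/2$ in place of $\eta$. Fix $R>\max h$.

Let $Y$ be a virtual copy of \eqref{eq:sys}, with inputs in $\rho_0U$. An \emph{action} consists of a starting point and a control for $Y$ on $[0,1]$. Given a tolerance $\alpha>0$, we say that an action has \emph{budget} $E$ if
\begin{align}\label{eq:budget}
\PP\Big[\min_{t\le1}h(Y_t)\le a\Big]\le e^{-(E-a-\alpha)/\ep}\qquad\text{for all }a\ge0 .
\end{align}

\emph{Step 1: for every $\alpha$ and all small $\ep$, each point $y$ starts an action with budget $h(y)$.} We use proximal aiming, as in \cite{clss}. For $\kappa\in(0,1)$, put
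\begin{align}
h^\kappa(x):=\max_z\{h(z)-|x-z|^2/(2\kappa)\}.
\end{align}
Then $h\le h^\kappa\le h+K^2\kappa/2$. At the current state $x$, choose a maximizer $z$. Put $p=(z-x)/\kappa$ and $q(\cdot)=h(z)-|\cdot-z|^2/(2\kappa)$. Then $\HH_{\rho_0}(z,p)\ge0$, so $|p|\le K$. Also $q\le h^\kappa$, with equality at $x$. Choose $u\in\rho_0U$ that maximizes $p\cdot F(z,u)$. Hold it until $|Y_t-x|=\kappa^2$, and then repeat. The choices can be made measurably. The switching times do not accumulate, because the input is bounded and $Y$ is continuous.

Between switches, $|\nabla q(Y_t)-p|\le\kappa$ and $|Y_t-z|\le(K+1)\kappa$. Hence
\begin{align}
\LL^uq-H_\sigma(q)\ge-C(\kappa+\ep/\kappa)\ge-\alpha/2
\end{align}
if first $\kappa$ and then $\ep$ is small. At a switch, $q(Y_t)$ can only increase. By \eqref{eq:id}, $\exp\{-(q(Y_t)+\alpha t/2)/\ep\}$ is a supermartingale. If $K^2\kappa\le\alpha$, its maximal inequality gives \eqref{eq:budget} with $E=h(y)$.

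\emph{Step 2: attempting a move.} Let $\xi$ be a $c$-move for the bound $\rho_0$, and let $O$ be a neighborhood of $\xi(1)$. Put $A(t)=I^{\rho_0}_{0,t}(\xi)$ and $E=c+A(1)$. We claim that, for every $\alpha$ and all small $\ep$, some action from $\xi(0)$ has budget $E$ and satisfies
\begin{align}\label{eq:success}
\PP\Big[Y_1\in O,\ \min_{t\le1}h(Y_t)>0\Big]\ge e^{-(E-c+\alpha)/\ep}.
\end{align}
Put $\alpha'=\alpha/5$, and choose a finite partition $(t_j)$ of $[0,1]$ with $A(t_{j+1})-A(t_j)\le\alpha'$. Choose $\beta>0$ such that $K\beta<\min(\alpha',c)$ and $\bar B(\xi(1),\beta)\subset O$. By \eqref{eq:tube}, we may also assume that $Y$ stays within $\beta$ of $\xi$ on $[0,t_j]$ with probability at most $e^{-(A(t_j)-\alpha')/\ep}$.

Use the deterministic control of (T3) while $|Y_t-\xi(t)|<\beta$. Afterwards use Step~1 with tolerance $\alpha'$. The lower bound in (T3) gives \eqref{eq:success}. To check the budget, let $\vartheta$ be the first time at which $Y$ leaves the tube or $h(Y_t)\le a$. If $\vartheta\in[t_j,t_{j+1}]$, then \eqref{eq:move} gives $h(Y_\vartheta)\ge E-A(t_j)-2\alpha'$. Given $\mathcal F_\vartheta$, the event in \eqref{eq:budget} has probability at most $e^{-(h(Y_\vartheta)-a-\alpha')/\ep}$. This is trivial if $h(Y_\vartheta)\le a$, and it follows from Step~1 otherwise. Each $j$ thus contributes at most $e^{-(E-a-4\alpha')/\ep}$. Summing over $j$ proves the claim.

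\emph{Step 3: shadowing small jumps.} Suppose that $Y$ is moved by at most $\delta$ at each integer time, starts within $\delta$ of $X_0$, and is killed when it leaves $\{h>0\}$. Let $u_t\in\rho_0U$ be its input. Drive $X$ by the same Wiener process, with the input
\begin{align}\label{eq:track}
u_t+G\,g(X_t)^TP(X_t)\zeta_t,\qquad \zeta_t:=Y_t-X_t .
\end{align}
By (C) and compactness, there are $G,\omega>0$ such that the quadratic form in \eqref{eq:ccm}, minus $2G|g^TP\zeta|^2$, is at most $-4\omega\,\zeta^TP\zeta$ for all $\zeta$.

Fix a small $r>0$. While $Y$ is alive and $|\zeta_t|\le r$, we have $X_t\in\chi$, and \eqref{eq:track} lies in $\rho_0U+(\rho-\rho_0)U=\rho U$. We say that \emph{tracking fails} when $|\zeta_t|\ge r$. After a failure, or after $Y$ is killed, we give $X$ the input $0$.

Let $V=\zeta^TP(X)\zeta$. Between jumps, It\^o's formula shows that $V$ has drift at most $(-4\omega+Cr+C\ep)V\le-3\omega V$, for small $r$ and $\ep$. Its quadratic variation grows at rate at most $C_1\ep V^2$, for some $C_1>0$. With $s=2\omega/(C_1\ep)$, the drift of $V^s$ is therefore at most $-2\omega sV^s$.

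Let $z_j$ be the $L^{2s}$ norm of $\sqrt V$ just after the jump at time $j$, restricted to the event that no failure or killing occurred earlier. Minkowski's inequality gives $z_0\le C\delta$ and $z_{j+1}\le e^{-\omega}z_j+C\delta$. So $z_j\le C\delta$ for all $j$. By the maximal inequality,
\begin{align}\label{eq:shadow}
\PP[\text{tracking fails in the step that begins at time }j]\le(C\delta/r)^{2s}\le e^{-R/\ep},
\end{align}
provided that $\delta$ is small. We fix such a $\delta$. It does not depend on $\ep$, $T$ or $\alpha$.

\emph{Step 4: a finite decision process.} Intersect $\{h>0\}$ with a grid of half-open cubes of diameter $\delta$. Let $Q_1,\dots,Q_N$ be the nonempty cells, and put $\bar h_i=\sup_{Q_i}h$. Only now do we choose $\alpha$, so that $(3N+3)\alpha\le\eta/2$. To each cell $Q_i$ we assign the action of Step~1 from a point of $Q_i$ where $h\ge\bar h_i-\alpha$. We call it the \emph{defensive} action.

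If $h$ is balanced, we add finitely many further actions. For a union $S$ of cells, put $S'=\{h>0\}\setminus S$. Let $c(S)$ be the supremum of those $c>0$ for which a component of $\{h>c\}$ meets both $S$ and $S'$, or $0$ if there is none. Every path from $S$ to $S'$ has $\min h\le c(S)$. Suppose that $c(S)>\alpha$. Balance gives a chain of $(c(S)-\alpha)$-moves from $S'$ to $S$, and one of these moves starts in $S'$ and ends in $S$. By (c) in the proof of Lemma~\ref{lem:occ}, which holds for any barrier, we may assume that it ends in the interior of $S$. We assign the corresponding action of Step~2 to the cell in which it starts.

At each integer time, choose an action of the cell that contains $Y$, move $Y$ to its starting point, and run the action for one unit of time. For a given action, let $p_\dagger$ be the probability of being killed, and let $p_j$ be the probability of surviving and ending in $Q_j$. Let $j_\dagger\ge1$ be the number of the step in which $Y$ is killed. Let $\tilde v_i\in[0,1]$ be the least value of $\E[e^{-\lambda j_\dagger}]$ from $Q_i$.

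This finite discounted problem has an optimal stationary policy. Shadow it as in Step~3. By \eqref{eq:vle} and \eqref{eq:shadow},
\begin{align}\label{eq:transfer}
v(x)\le e\,\tilde v_i+2Te^{-R/\ep}\qquad\text{for }x\in Q_i .
\end{align}
Number the cells so that $\tilde v_1\le\dots\le\tilde v_N$. Every action of $Q_i$ satisfies $e^\lambda\tilde v_i\le p_\dagger+\sum_jp_j\tilde v_j$. Therefore
\begin{align}\label{eq:bellman}
\lambda\tilde v_i+\sum_{j<i}p_j(\tilde v_i-\tilde v_j)\le p_\dagger+\sum_{j>i}p_j(\tilde v_j-\tilde v_i).
\end{align}
Put $y_i=e^{\bar h_i/\ep}\tilde v_i$.

\emph{Step 5: a general barrier.} For the defensive action of $Q_i$, \eqref{eq:budget} gives $p_\dagger\le e^{-(\bar h_i-2\alpha)/\ep}$ and $p_j\le e^{-(\bar h_i-\bar h_j-2\alpha)/\ep}$. By \eqref{eq:bellman}, $y_i\le Te^{2\alpha/\ep}(1+\sum_{j>i}y_j)$. Downward induction gives
\begin{align}\label{eq:general}
y_i\le(1+Te^{2\alpha/\ep})^N .
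\end{align}

\emph{Step 6: a balanced barrier.} For $l<N$, put
\begin{align}
S_l=Q_1\cup\dots\cup Q_l,\qquad D_l=e^{c(S_l)/\ep}(\tilde v_{l+1}-\tilde v_l).
\end{align}
Consider an action of $Q_i$ with budget $E$. For $l\ge i$, it can end in $S_l'$ only if $\min h\le c(S_l)$. So $\sum_{j>l}p_j\le e^{-(E-c(S_l)-\alpha)/\ep}$. Summing by parts, we see that the right side of \eqref{eq:bellman} is at most
\begin{align}\label{eq:up}
e^{-(E-\alpha)/\ep}\Big(1+\sum_{l\ge i}D_l\Big).
\end{align}
If $c(S_l)>\alpha$, apply this to the action added for $S_l$. It starts in a cell with $i>l$. By \eqref{eq:success}, the left side of \eqref{eq:bellman} is at least $e^{-(E+2\alpha)/\ep}D_l$. Hence
\begin{align}
D_l\le e^{3\alpha/\ep}\Big(1+\sum_{l'>l}D_{l'}\Big).
\end{align}
The same inequality is trivial if $c(S_l)\le\alpha$. Downward induction gives $1+\sum_lD_l\le(1+e^{3\alpha/\ep})^N$. Finally, apply \eqref{eq:bellman} and \eqref{eq:up} to the defensive action of $Q_i$. This gives
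\begin{align}\label{eq:balanced}
y_i\le Te^{2\alpha/\ep}(1+e^{3\alpha/\ep})^N .
\end{align}

Insert \eqref{eq:general} or \eqref{eq:balanced} into \eqref{eq:transfer}. By the choice of $\alpha$, we obtain \eqref{eq:key} with $\eta/2$ for small $\ep$, with $\nu=N$ in general and $\nu=1$ for a balanced barrier. Outside the cells, $h=0$ and \eqref{eq:key} is trivial. \qed

\end{document}
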